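# A short proof of unbiasedness for principal distance-weighted discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randall, Artemiou, and Qiao (2021) showed that the normal vector of principal distance-weighted discrimination lies in the central space. In this paper we prove their theorem, under the same assumptions, with one line of calculation: the first-order condition is evaluated along the component of the minimizer that should vanish. The proof needs no Jensen inequality, variance decomposition, projection matrix or equality case. The same line proves the nonlinear version of the theorem. We also give a direct proof of the asymptotic expansion for fixed $p$. For divergent $p$, we show that their condition $p<n$ does not ensure consistency, and we prove a corrected statement for $p/n\to0$.

**KEYWORDS**

central space, Fisher consistency, monotone estimating equations, principal machines

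## 1 | INTRODUCTION

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few features that retain everything $X$ says about a response $Y$. In the linear problem the features are $\beta^TX$, for a $p\times d$ matrix $\beta$ with $d<p$ and

$$Y\perp\!\!\!\perp X\mid\beta^TX. \tag{1}$$

The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$. As usual we suppose that it exists, and we take $\beta$ to be a basis of it. The nonlinear problem allows a general measurable map $\phi:\mathbb R^p\to\mathbb R^d$ with

$$Y\perp\!\!\!\perp X\mid\phi(X). \tag{2}$$

Li, Artemiou, and Li (2011) approached both problems by separating slices of the response with a support vector machine. Other losses followed, including the $L_q$ hinge loss of Artemiou and Dong (2016) and the asymmetric squared loss of Soale and Dong (2022); Shin and Shin (2024) give a survey. Randall et al. (2021) used the distance-weighted discrimination (DWD) of Marron, Todd, and Ahn (2007), and named the method principal DWD (PDWD). Their main theorem, Theorem 1, states that the population PDWD direction belongs to $\mathcal S_{Y|X}$, a property known as unbiasedness.

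The standard proof of such results goes back to Li and Duan (1989). It replaces a candidate score by its conditional mean and compares the two values of the objective function through Jensen's inequality. The shortest version we know for a method of this family is in Appendix A of Soale and Dong (2022).

In this paper we use only the equation satisfied by the minimizer. Both of our ingredients are classical. The first is that the residual of $X$ given $\beta^TX$ is orthogonal to functions of $(Y,\beta^TX)$. This underlies sliced inverse regression (Li, 1991); for the Fisher consistency of misspecified estimating equations, see Park and Weisberg (1995) and Shao, Cook, and Weisberg (2010). The second is the pairing of an equation with the difference of two points, which is the usual uniqueness argument for monotone operators (Minty, 1962). We have not seen them combined for this family of methods.

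Section 2 contains the proof of the main theorem and can be read on its own. Section 3 treats the asymptotic results and Section 4 the nonlinear problem. A short discussion ends the paper. No result of Randall et al. (2021) is used in any proof.

## 2 | PRINCIPAL DWD

We first recall the objective function. We then prove the main theorem and compare the proof with the earlier ones.

### 2.1 | Review of PDWD

As in Randall et al. (2021), $X$ has finite second moments and a nonsingular covariance matrix $\Sigma$, and is centered so that $\mathrm E(X)=0$. We write $\|v\|_\Sigma^2=v^T\Sigma v$. Two disjoint sets $A_1,A_2$ of response values define the label

$$\tilde Y=I(Y\in A_1)-I(Y\in A_2)\in\{-1,0,1\}.$$

For a cost $\lambda>0$ and $c=\lambda^{-1/2}$, the DWD loss is

$$f(u)=[u+(c-u)^+]^{-1}+\lambda(c-u)^+=\begin{cases}2\sqrt\lambda-\lambda u,&u\le c,\\ 1/u,&u\ge c.\end{cases}$$

Both pieces have value $\sqrt\lambda$ and slope $-\lambda$ at $c$. Hence, as is well known (e.g., Wang & Zou, 2018),

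$$f'(u)=-\frac1{\max(u,c)^2}, \tag{3}$$

which is nondecreasing and bounded in absolute value by $\lambda$. The population objective function of PDWD is

$$L(\psi,t)=\psi^T\Sigma\psi+\mathrm E\,f\big(\tilde Y(\psi^TX-t)\big). \tag{4}$$

### 2.2 | Unbiasedness of PDWD

The following is Theorem 1 of Randall et al. (2021).

**Theorem 1.** *Assume that $\mathrm E(X\mid\beta^TX)$ is linear in $\beta^TX$. Then every minimizer $(\psi^*,t^*)$ of (4) over $\mathbb R^p\times\mathbb R$ has $\psi^*\in\mathcal S_{Y|X}$.*

*Proof.* Put $S=\psi^{*T}X$ and $T=\mathrm E(S\mid Y,\beta^TX)$. By (1) and linearity, $T=\mathrm E(S\mid\beta^TX)=\eta^TX$ for some $\eta\in\mathcal S_{Y|X}$. By (3), the function $g(s)=\tilde Yf'(\tilde Y(s-t^*))$ is bounded and nondecreasing for each value of $\tilde Y$. Then

$$0=\mathrm E\big[\{2S+g(S)\}(S-T)\big]\ \ge\ \mathrm E\big[\{2S+g(T)\}(S-T)\big]=2\,\mathrm E\big[(S-T)^2\big]. \tag{5}$$

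The first equality says that $L$ has derivative zero at its minimizer in the direction $\psi^*-\eta$; we may differentiate under the expectation because $f'$ is bounded. The inequality holds pointwise because $g$ is nondecreasing. The last equality holds because $S-T$ is orthogonal to $2T+g(T)$, a square-integrable function of $(Y,\beta^TX)$.

Thus $\|\psi^*-\eta\|_\Sigma^2=\mathrm E[(S-T)^2]=0$, and $\psi^*=\eta$. ■

### 2.3 | Comparison with earlier proofs

The proof in Randall et al. (2021) has five steps:

1. a lemma establishing the convexity of $f$;
2. a formula for $\mathrm E(X\mid\beta^TX)$ in terms of a projection matrix;
3. the variance decomposition, for the penalty;
4. the conditional Jensen inequality, for the loss;
5. an argument that the combined inequality is strict outside $\mathcal S_{Y|X}$.

Soale and Dong (2022) follow the same plan with the first and last steps left implicit. One can merge steps 3 to 5 by regarding penalty and loss as a single strictly convex function. The work is then done by the conditional Jensen inequality and its equality case, for a function that depends on $Y$.

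The proof above quotes none of these results. Convexity appears only as the monotonicity visible in (3), and the quantity to be shown zero is the right side of (5). The only added step is one differentiation under the expectation.

Linearity is not needed for the first two relations in (5), so the calculation also measures the effect of its failure. Let $\kappa$ be the supremum of $\mathrm E|\mathrm E(v^TX\mid\beta^TX)|$ over all $v$ with $\|v\|_\Sigma=1$ and $\beta^T\Sigma v=0$. Under linearity, $\kappa=0$.

**Corollary 1.** *Without the linearity assumption, every minimizer of (4) has $\psi^*$ within $\|\cdot\|_\Sigma$-distance $\lambda\kappa/2$ of $\mathcal S_{Y|X}$.*

*Proof.* Let $\eta$ be the nearest point of $\mathcal S_{Y|X}$ to $\psi^*$ in this norm, and put $T=\eta^TX$ and $R=S-T$. Then $\mathrm E(TR)=0$. The first two relations in (5), together with (1), give

$$2\|\psi^*-\eta\|_\Sigma^2\le-\mathrm E[g(T)R]=-\mathrm E\big[g(T)\,\mathrm E(R\mid\beta^TX)\big]\le\lambda\kappa\|\psi^*-\eta\|_\Sigma.\qquad■$$

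## 3 | ASYMPTOTIC ANALYSIS OF PDWD

The first-order condition also handles the sample problem. We study the estimator of Section 3 of Randall et al. (2021), whose criterion contains the population mean and covariance matrix.

Write $\theta=(\psi^T,t)^T$, $V=\tilde Y(X^T,-1)^T$ and $\Sigma^*=\mathrm{diag}(\Sigma,0)$. Let $\mathrm E_n$ denote the average over an iid sample of size $n$. Let $\theta_0$ minimize $L$, and let $\hat\theta$ minimize $L_n(\theta)=\theta^T\Sigma^*\theta+\mathrm E_nf(\theta^TV)$. The gradient of $L_n$ is

$$G_n(\theta)=2\Sigma^*\theta+\mathrm E_n[Vf'(\theta^TV)],$$

so $G_n(\hat\theta)=0$ and $\mathrm E\,G_n(\theta_0)=0$.

Define $q(u,v)=\{f'(u)-f'(v)\}/(u-v)$ for $u\ne v$. Set $q(v,v)=2v^{-3}$ for $v>c$ and $q(v,v)=0$ otherwise. By (3), $0\le q\le2\lambda^{3/2}$, and $q(u,v)\to q(v,v)$ as $u\to v$ whenever $v\neq c$. All results of this section rest on the identity

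$$G_n(\theta)-G_n(\theta')=H_n(\theta,\theta')(\theta-\theta'),\qquad H_n(\theta,\theta')=2\Sigma^*+\mathrm E_n[q(\theta^TV,\theta'^TV)VV^T]. \tag{6}$$

### 3.1 | Fixed dimension

Put $U=\theta_0^TV$ and $H=2\Sigma^*+\mathrm E[q(U,U)VV^T]$. The next result is Theorem 4 of Randall et al. (2021). We read their expansion as an identity between vectors, with the Hessian computed in the proof of their Theorem 3. Invertibility of $H$ is implicit in their statement.

**Theorem 2.** *Assume that $X$ has a Lebesgue density given $\tilde Y=1$ and given $\tilde Y=-1$, and that $H$ is invertible. Then $\hat\theta$ exists with probability tending to one, and*

$$\hat\theta-\theta_0=-H^{-1}G_n(\theta_0)+o_p(n^{-1/2}).$$

*Proof.* We first note that $\mathrm P(U=c)=0$. If $\psi_0\ne0$, this follows from the densities. If $\psi_0=0$, then $U\in\{0,\pm t_0\}$, and $|t_0|>c$ because otherwise $H=2\Sigma^*$ would be singular.

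Let $r_n=n^{-1/4}$. By dominated convergence,

$$\mathrm E\Big[\|V\|^2\sup_{|u-U|\le r_n\|V\|}|q(u,U)-q(U,U)|\Big]\to0.$$

Markov's inequality and the law of large numbers therefore give $H_n(\theta,\theta_0)=H+o_p(1)$, uniformly on the ball $\|\theta-\theta_0\|\le r_n$. Also $G_n(\theta_0)=O_p(n^{-1/2})$, since it is an average of centered iid vectors with finite variance.

Let $\mu>0$ be the smallest eigenvalue of $H$. By (6), uniformly on the boundary of the ball,

$$(\theta-\theta_0)^TG_n(\theta)\ge\{\mu-o_p(1)\}r_n^2.$$

When the right side is positive, the convex function $L_n$ increases strictly along each ray from $\theta_0$ once the ray leaves the ball. Its minimizers then exist and lie in the ball. For these, (6) reads $-G_n(\theta_0)=\{H+o_p(1)\}(\hat\theta-\theta_0)$, which gives the expansion. ■

### 3.2 | Divergent dimension

Now let $p$ and the distribution of $(X,Y)$ depend on $n$, with $\lambda$ fixed. Theorem 5 of Randall et al. (2021) asserts consistency whenever $p<n$. This assertion is false. We prove a corrected version and then give a counterexample.

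**Theorem 3.** *Assume that $p\le n$ and that $\mathrm P(\tilde Y=1)$ and $\mathrm P(\tilde Y=-1)$ are bounded away from zero. Then*

$$\|\hat\psi-\psi_0\|_\Sigma^2=O_p(p/n+n^{-1/2}).$$

*Assume further that $p/n\to0$ and that $\liminf_n\epsilon\,\partial_tL(\psi_0,t_0+\epsilon)>0$ for each $\epsilon\ne0$. Then $\hat t-t_0=o_p(1)$.*

*Proof.* A linear change of variables reduces us to $\Sigma=I_p$. Split $G_n$ into its $\psi$-part $a_n$ and its $t$-part $b_n$. Since $|f'|\le\lambda$, at any nonrandom $\theta$ we have

$$\mathrm E\|a_n-\mathrm Ea_n\|^2\le\lambda^2p/n,\qquad\mathrm{var}(b_n)\le\lambda^2/n. \tag{7}$$

We next bound the intercepts. Let $Q$ be either $\mathrm E$ or $\mathrm E_n$, and consider any $(\psi,t)$ at which the corresponding objective is at most $2\sqrt\lambda$, its value at the origin. Choose $y=\pm1$ with $yt=|t|$, and put $J=I(\tilde Y=y)$. From $f(u)\ge\max(0,-\lambda u)$ we obtain

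$$\|\psi\|^2\le2\sqrt\lambda,\qquad|t|\,Q(J)\le2/\sqrt\lambda+\|\psi\|\,\|Q(JX)\|.$$

For each $y$ we have $\|\mathrm E(JX)\|\le1$ and $\mathrm E\|\mathrm E_n(JX)\|^2\le1+p/n$. Moreover, $Q(J)$ is bounded away from zero with probability tending to one. Hence $\hat\theta$ exists with probability tending to one, $t_0=O(1)$ and $\hat t=O_p(1)$.

Now (6) and (7) give

$$2\|\hat\psi-\psi_0\|^2\le-(\hat\theta-\theta_0)^TG_n(\theta_0)\le\|\hat\psi-\psi_0\|\,O_p(\sqrt{p/n})+O_p(n^{-1/2}),$$

which proves the first claim.

For the second, let $\theta_\epsilon=(\psi_0^T,t_0+\epsilon)^T$. Since $\|\mathrm Ea_n(\theta_\epsilon)\|\le2\|\psi_0\|+\lambda$, (7) gives $\|a_n(\theta_\epsilon)\|=O_p(1)$. By (6), (7) and the first claim,

$$0\le(\theta_\epsilon-\hat\theta)^TG_n(\theta_\epsilon)=(t_0+\epsilon-\hat t)\,\partial_tL(\theta_\epsilon)+o_p(1).$$

Using both signs of $\epsilon$ gives $|\hat t-t_0|\le|\epsilon|+o_p(1)$, and $\epsilon$ is arbitrary. ■

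**Proposition 1.** *Let $X\sim N(0,I_p)$, $Y=X_1+\varepsilon$ and $\tilde Y=\mathrm{sign}(Y)$, where $\varepsilon\sim N(0,1)$ is independent of $X$. Then $\theta_0$ is unique. For $p<n$, we have $\|\hat\theta-\theta_0\|=o_p(1)$ if and only if $p/n\to0$.*

*Proof.* By Theorem 1, $\psi_0=(a,0,\dots,0)^T$, where $(a,t_0)$ minimizes the objective for $p=1$. At $a=0$ the derivative in $a$ is $\mathrm E[\tilde YX_1f'(-\tilde Yt)]<0$. Thus $a\ne0$ and $\mathrm P(U>c)>0$. Since $q(u,v)>0$ for $v>c$, the matrix $\mathrm EH_n(\theta,\theta_0)$ is positive definite for every $\theta$. Taking expectations in (6) shows that $\theta_0$ is unique.

The convex function $t\mapsto L(\psi_0,t)$ therefore has a unique minimizer and does not depend on $n$. Theorem 3 gives consistency when $p/n\to0$.

Otherwise, pass to a subsequence along which $p/n\to\gamma>0$. The variable $W=\tilde Yf'(U)$ is a nonzero function of $(X_1,\varepsilon)$ that does not depend on $n$. Given the sampled values of $(X_1,\varepsilon)$, coordinates $2,\dots,p$ of $G_n(\theta_0)$ are independent $N(0,\mathrm E_n(W^2)/n)$ variables. Hence

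$$\|G_n(\theta_0)\|^2\ge\gamma\,\mathrm E(W^2)+o_p(1).$$

The largest singular value $s$ of an $n\times p$ standard Gaussian matrix satisfies $\mathrm P(s>\sqrt n+\sqrt p+r)\le e^{-r^2/2}$ for $r>0$ (Davidson & Szarek, 2001, Theorem II.13). Taking $r=\sqrt n$ gives $\|\mathrm E_n(VV^T)\|\le1+s^2/n\le10$ with probability tending to one. On that event (6) yields

$$\|\hat\theta-\theta_0\|\ge\frac{\|G_n(\theta_0)\|}{2+20\lambda^{3/2}},$$

so $\hat\theta$ is not consistent. ■

With $p=\lfloor n/2\rfloor$, this model meets every hypothesis of Theorem 5 of Randall et al. (2021). Requiring $\mathrm E\|X\|^2$ to be bounded uniformly in $p$ would not help, since replacing $X$ by $X/\sqrt p$ only enlarges the error.

## 4 | NONLINEAR PDWD

We return to the population level, now under model (2). For a Hilbert space $\mathcal H$ of functions of $X$, the objective function is

$$\Lambda(\psi,t)=\mathrm{var}[\psi(X)]+\mathrm E\,f\big(\tilde Y\{\psi(X)-\mathrm E\psi(X)-t\}\big). \tag{8}$$

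A proof that compares objective values meets an extra difficulty here, because the conditional mean of a member of $\mathcal H$ need not lie in $\mathcal H$. Randall et al. (2021) resolve it with a continuity lemma for $\Lambda$. The first-order condition is linear in the direction of differentiation, so it passes to the closure of $\mathcal H$ at once. This gives their Theorem 6, without using their assumption that the inclusion of $\mathcal H$ in $L_2(P_X)$ is continuous.

**Theorem 4.** *Assume (2), and let $\mathcal H$ be a dense linear subspace of $L_2(P_X)$. For every minimizer $(\psi^*,t^*)$ of (8) over $\mathcal H\times\mathbb R$, the variable $\psi^*(X)$ is almost surely equal to a measurable function of $\phi(X)$.*

*Proof.* Put $S=\psi^*(X)-\mathrm E\psi^*(X)$ and $T=\mathrm E\{S\mid Y,\phi(X)\}$, which equals $\mathrm E\{S\mid\phi(X)\}$ by (2). Define $g$ as in Theorem 1. Differentiating (8) in the direction $h\in\mathcal H$ gives

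$$\mathrm{cov}\{2S+g(S),h(X)\}=0.$$

Since $2S+g(S)$ is square integrable, this extends by density to all $h\in L_2(P_X)$. Taking $h(X)=S-T$, which has mean zero, gives the first equality of (5). The rest of (5) holds with $\phi(X)$ in place of $\beta^TX$. Hence $S=T$ almost surely. ■

## 5 | DISCUSSION

The linear and nonlinear unbiasedness of PDWD both follow from the single calculation (5). It uses only that the loss has a bounded nondecreasing derivative, so it applies without change to other losses with this property, such as the logistic loss.

At the sample level, the first-order condition gives the expansion for fixed $p$ and shows that $p<n$ must be replaced by $p/n\to0$. Lin, Zhao, and Liu (2018) found the same threshold for sliced inverse regression. Like the results they replace, our asymptotic statements treat the mean and covariance of $X$ as known. We have not studied the effect of estimating them, and we do not claim that the term $n^{-1/2}$ in Theorem 3 is sharp.
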